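# Learning-Based Compressive Subsampling: A Short Proof of the Statistical Generalization Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a signal $\mathbf{x}\in\mathbb{C}^p$ is measured through $n$ of its coefficients in an orthonormal basis, the indices of those coefficients can be learned from $m$ training signals. Baldassarre *et al.* proved that the pattern capturing the most training energy in a class $\mathcal{A}$ comes within $\sqrt{\frac{2}{m}\log\frac{2|\mathcal{A}|}{\eta}}$ of the best expected energy, with probability at least $1-\eta$. Their proof, like the later ones known to us, relies on Hoeffding's inequality. In this paper, we give a self-contained proof of a few lines. To each poor pattern we attach a product whose mean is small by independence. Whenever that pattern is selected, the inequality of arithmetic and geometric means forces the product to be at least the square root of its mean. The resulting bound is slightly stronger than the original, and its exponential rate is the best possible.

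## I. Introduction

In applications of compressive sensing such as magnetic resonance imaging, a signal $\mathbf{x}\in\mathbb{C}^p$ is observed through measurements
$$
\mathbf{b}=\mathbf{P}_\Omega\boldsymbol{\Psi}\mathbf{x}, \tag{1}
$$
where $\boldsymbol{\Psi}\in\mathbb{C}^{p\times p}$ is unitary and $\mathbf{P}_\Omega$ retains the entries indexed by $\Omega\subseteq\{1,\dots,p\}$. The hardware usually dictates $\boldsymbol{\Psi}$, leaving only $\Omega$ to be designed.

Baldassarre, Li, Scarlett, Gözcü, Bogunovic and Cevher [1] proposed learning $\Omega$ from examples. Their main theorem guarantees that the learned pattern is nearly optimal on unseen signals, whatever their distribution. We ask how little is needed to prove this guarantee with its stated constants.

### A. Problem Statement

Let $\mathbf{x},\mathbf{x}_1,\dots,\mathbf{x}_m$ be independent signals with an arbitrary common distribution on the unit sphere of $\mathbb{C}^p$. Let $\mathcal{A}$ be any non-empty family of $n$-element subsets of $\{1,\dots,p\}$. The energy captured by an index set $\Omega$ is
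$$
\gamma_\Omega(\mathbf{x}):=\|\mathbf{P}_\Omega\boldsymbol{\Psi}\mathbf{x}\|_2^2\in[0,1].
$$
Since $\boldsymbol{\Psi}$ is unitary, the linear decoder $\hat{\mathbf{x}}=\boldsymbol{\Psi}^*\mathbf{P}_\Omega^T\mathbf{b}$ has squared error $1-\gamma_\Omega(\mathbf{x})$.

**Optimal and Learned Patterns:** We fix an optimal pattern $\Omega^*$, and let $\hat\Omega$ be the learned pattern, with ties broken by any measurable rule:
$$
\Omega^*\in\arg\max_{\Omega\in\mathcal{A}}\mathbb{E}[\gamma_\Omega(\mathbf{x})],
\qquad
\hat\Omega\in\arg\max_{\Omega\in\mathcal{A}}\sum_{j=1}^m\gamma_\Omega(\mathbf{x}_j). \tag{2}
$$
The gap of a fixed pattern $\Omega\in\mathcal{A}$ is $d(\Omega):=\mathbb{E}[\gamma_{\Omega^*}(\mathbf{x})-\gamma_\Omega(\mathbf{x})]\in[0,1]$, and we write $\Delta_n:=d(\hat\Omega)$.

**Target Guarantee:** The statement to be proved is [1, Thm. 3]: For every $\eta>0$, with probability at least $1-\eta$,
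$$
\Delta_n\le\sqrt{\frac{2}{m}\Big(\log|\mathcal{A}|+\log\frac{2}{\eta}\Big)}. \tag{3}
$$
This is vacuous for $\eta\ge1$, so we take $\eta\in(0,1)$ throughout. Logarithms are natural.

### B. Related Work

**Proofs via Concentration:** The proof in [1] bounds $\Delta_n$ by twice the largest deviation of an empirical mean from its expectation. It then applies the two-sided Hoeffding inequality [2] and a union bound. Uniform deviations are also used in the follow-up works [3], [4], and in a recent treatment of finite hypothesis classes [5, Thm. 6]. The simplest proof that we know is a folklore variant, which applies the one-sided Hoeffding inequality to the differences $\gamma_\Omega-\gamma_{\Omega^*}$. We borrow its idea of comparing each pattern directly with $\Omega^*$.

**Products of Linear Factors:** Such products are an established tool for tail bounds, appearing in the method of Impagliazzo and Kabanets [6] (see also the survey [7]) and in the literature on betting. The closest argument to ours is that of Orabona and Jun [8, Prop. 1], which builds on [9]. They bound a centered product from below using concavity of the logarithm, and maximize over the bet to obtain a relative entropy. The first inequality in (7) below is the same concavity step.

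**The Factor $\sqrt{1-t^2}$:** This factor, which appears in our bound, is the Bhattacharyya parameter of a binary symmetric channel. It also arises from a convexity argument in the analysis of boosting [10]. Our estimate for a single pattern is not a new inequality, being the midpoint case of [2, Thm. 1]. Our contribution is the short route to it, and hence to (3).

### C. Contributions

- We prove (3), with $\log\frac1\eta$ in place of $\log\frac2\eta$, using only the weighted inequality of arithmetic and geometric means (AM–GM), Markov's inequality, and $1-u\le e^{-u}$. None of the cited results is used.
- We show that the exponential rate given by this proof cannot be improved.
- We show that the same device gives a sharper guarantee when the signals are compressible in the measurement basis.

### D. Organization of the Paper

Section II contains the entire proof of (3), followed by a comparison with existing proofs. Section III gives the two supplementary results, and Section IV concludes.

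## II. Generalization Bound

### A. Statement and Proof

We use AM–GM in the form $\sum_i w_iy_i\ge\prod_i y_i^{w_i}$, for positive numbers $y_i$ and non-negative weights $w_i$ that sum to one.

**Theorem 1.** *(Tail bound for the gap)* In the setting of Section I-A, every $t\in(0,1)$ satisfies
$$
\mathbb{P}[\Delta_n\ge t]\le(|\mathcal{A}|-1)(1-t^2)^{m/2}. \tag{4}
$$
Consequently, with probability at least $1-\eta$,
$$
\Delta_n\le\sqrt{\frac{2}{m}\Big(\log|\mathcal{A}|+\log\frac{1}{\eta}\Big)}, \tag{5}
$$
and in particular (3) holds.

*Proof.* Fix $\Omega\in\mathcal{A}$ with $d(\Omega)\ge t$, and define
$$
Z_j:=\gamma_\Omega(\mathbf{x}_j)-\gamma_{\Omega^*}(\mathbf{x}_j)\in[-1,1],
\qquad
W:=\prod_{j=1}^m(1+tZ_j)>0 .
$$
The $Z_j$ are independent with mean $-d(\Omega)\le-t$, so
$$
\mathbb{E}[W]\le(1-t^2)^m. \tag{6}
$$
If $\hat\Omega=\Omega$, then $S:=\sum_jZ_j\ge0$ by (2), and hence
$$
W\ge(1+t)^{\frac{m+S}{2}}(1-t)^{\frac{m-S}{2}}\ge(1-t^2)^{m/2}, \tag{7}
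$$
where the first step is AM–GM, since $1+tZ_j$ is the average of $1+t$ and $1-t$ with weights $\frac{1+Z_j}{2}$ and $\frac{1-Z_j}{2}$. By Markov's inequality, (6) and (7) give $\mathbb{P}[\hat\Omega=\Omega]\le(1-t^2)^{m/2}$. Summing over the at most $|\mathcal{A}|-1$ such patterns proves (4).

For (5), let $t>0$ be its right-hand side. If $t\ge1$, the claim holds because $\Delta_n\le1$. Otherwise, the right-hand side of (4) is at most $|\mathcal{A}|e^{-mt^2/2}=\eta$. ∎

**Remark 1.** The only property of $\gamma_\Omega$ used above is that it takes values in $[0,1]$. Theorem 1 therefore also holds with $g(\gamma_\Omega)$ in place of $\gamma_\Omega$, for any measurable $g:[0,1]\to[0,1]$. This covers the generalized average-case criterion of [1, Remark 1].

### B. Comparison with Existing Proofs

If Hoeffding's inequality is quoted without proof, the existing arguments are also short on the page. However, that citation contains the difficulty of the theorem. Indeed, for $p=2$ and $n=1$, the difference of the two energies can be any random variable in $[-1,1]$, so (3) is already a Gaussian-type tail bound for bounded sums. We therefore compare complete arguments, with the usual proof of each quoted inequality written out.

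The table includes a third possible route, which applies the relative entropy bound [2, Thm. 1] to the differences.

| Step | Uniform deviations [1], [3], [5] | Hoeffding on differences | Relative entropy on differences | Theorem 1 |
|---|:-:|:-:|:-:|:-:|
| Reduce to a uniform deviation and treat both tails | ✓ | | | |
| Center or rescale the summands | ✓ | ✓ | ✓ | |
| Estimate a log-moment generating function to second order | ✓ | ✓ | | |
| Introduce and tune an auxiliary parameter | ✓ | ✓ | ✓ | |
| Evaluate a relative entropy | | | ✓ | |
| Apply a two-point convexity inequality | ✓ | ✓ | ✓ | ✓ |
| Use independence and Markov's inequality, and sum over patterns | ✓ | ✓ | ✓ | ✓ |

The saving comes from the fact that a concentration inequality must handle every threshold, whereas the selection rule (2) only asks whether $S\ge0$. Zero is the midpoint of the range of the *uncentered* differences, and at the midpoint AM–GM gives the symmetric value $\sqrt{(1+t)(1-t)}$ per factor. Using the gap threshold $t$ itself as the coefficient in $W$ makes the mean of each factor at most the square of this value. Nothing then remains to be estimated or tuned.

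## III. Tightness and Refinement

The results in this section are not needed for the proof of (3).

### A. Optimality of the Rate

Fix $t\in(0,1)$, and take $p=2$, $n=1$, $\boldsymbol{\Psi}=\mathbf{I}$ and $\mathcal{A}=\{\{1\},\{2\}\}$. Let $\mathbf{x}$ be the first canonical basis vector with probability $\frac{1+t}{2}$, and the second otherwise. Then $d(\{2\})=t$.

For $m=2k+1$, the pattern $\{2\}$ is selected whenever the second vector occurs $k+1$ times. The coefficient $\binom{m}{k+1}$ is the largest of $m+1$ binomial coefficients summing to $2^m$, so
$$
\mathbb{P}[\Delta_n\ge t]\ge\binom{m}{k+1}\Big(\frac{1-t}{2}\Big)^{k+1}\Big(\frac{1+t}{2}\Big)^{k}\ge\frac{1-t}{m+1}(1-t^2)^{m/2}. \tag{8}
$$
Thus, the base $\sqrt{1-t^2}$ in (4) cannot be reduced for any $t\in(0,1)$.

### B. Compressible Signals

Linear decoding is useful when $\Omega^*$ misses little energy. We can exploit this by taking the energies themselves as the weights in AM–GM.

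**Theorem 2.** *(Refined bound for compressible signals)* Let $\delta:=1-\mathbb{E}[\gamma_{\Omega^*}(\mathbf{x})]$ and $\epsilon:=\frac1m\log\frac{|\mathcal{A}|}{\eta}$. With probability at least $1-\eta$,
$$
\Delta_n\le2\sqrt{\delta\epsilon}+\epsilon. \tag{9}
$$
Equivalently, the linear decoder with pattern $\hat\Omega$ has root mean square error at most $\sqrt\delta+\sqrt\epsilon$.

*Proof.* Fix $\Omega\in\mathcal{A}$ with $d(\Omega)>2\sqrt{\delta\epsilon}+\epsilon$. Define $U_j:=\gamma_{\Omega\setminus\Omega^*}(\mathbf{x}_j)$ and $V_j:=\gamma_{\Omega^*\setminus\Omega}(\mathbf{x}_j)$, and let $a$ and $b$ be their respective means. The two index sets are disjoint, so $U_j+V_j\le1$. The first lies outside $\Omega^*$, so $a\le\delta$, and therefore
$$
b=a+d(\Omega)>(\sqrt a+\sqrt\epsilon)^2. \tag{10}
$$
For any $r\ge1$, AM–GM applied to the numbers $r$, $r^{-1}$ and $1$ gives
$$
\prod_{j=1}^m\big(rU_j+r^{-1}V_j+(1-U_j-V_j)\big)\ge r^{\sum_j(U_j-V_j)}.
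$$
By (2), the right-hand side is at least one when $\hat\Omega=\Omega$. Taking expectations, we obtain
$$
\mathbb{P}[\hat\Omega=\Omega]\le(1-a-b+ra+r^{-1}b)^m .
$$
We set $r=\sqrt{b/a}$, or let $r\to\infty$ if $a=0$. This yields
$$
\mathbb{P}[\hat\Omega=\Omega]\le\big(1-(\sqrt b-\sqrt a)^2\big)^m\le e^{-m\epsilon}=\frac{\eta}{|\mathcal{A}|},
$$
where the second step uses (10). Summing over such patterns proves (9). ∎

In this notation, (5) reads $\Delta_n\le\sqrt{2\epsilon}$, so (9) is stronger whenever $2\sqrt\delta+\sqrt\epsilon<\sqrt2$. Up to constants, bounds of the form (9) are familiar from localized analyses of empirical risk minimization [11]. The base $1-(\sqrt b-\sqrt a)^2$ is known to govern the error probability of the empirical mode [12, Thm. 1].

## IV. Conclusion and Discussion

We have derived the statistical generalization bound of [1], for every distribution and every constraint class, by bounding one product in two ways. The argument quotes no concentration inequality, slightly improves the bound, and attains the optimal exponential rate.

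The proof controls the gap of the empirical maximizer, which is all that the theorem asserts. It does not show that the training energy of every pattern is close to its expectation. When that further property is wanted, as in [4, Prop. 1], the uniform deviation argument remains the natural tool.

## References

[1] L. Baldassarre, Y.-H. Li, J. Scarlett, B. Gözcü, I. Bogunovic, and V. Cevher, "Learning-based compressive subsampling," arXiv:1510.06188, 2015.

[2] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[3] Y.-H. Li and V. Cevher, "Learning data triage: Linear decoding works for compressive MRI," arXiv:1602.00734, 2016.

[4] B. Gözcü, R. Karimi Mahabadi, Y.-H. Li, E. Ilıcak, T. Çukur, J. Scarlett, and V. Cevher, "Learning-based compressive MRI," arXiv:1805.01266, 2018.

[5] S. Hanneke and S. Moran, "A theory of universal agnostic learning," arXiv:2601.20961, 2026.

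[6] R. Impagliazzo and V. Kabanets, "Constructive proofs of concentration bounds," in *Proc. APPROX/RANDOM*, 2010, pp. 617–631.

[7] W. Mulzer, "Five proofs of Chernoff's bound with applications," arXiv:1801.03365, 2018.

[8] F. Orabona and K.-S. Jun, "Tight concentrations and confidence sequences from the regret of universal portfolio," arXiv:2110.14099, 2021.

[9] F. Orabona and D. Pál, "Coin betting and parameter-free online learning," in *Adv. Neural Inf. Process. Syst.*, 2016.

[10] R. E. Schapire and Y. Singer, "Improved boosting algorithms using confidence-rated predictions," *Machine Learning*, vol. 37, pp. 297–336, 1999.

[11] P. L. Bartlett, O. Bousquet, and S. Mendelson, "Local Rademacher complexities," *Ann. Statist.*, vol. 33, pp. 1497–1537, 2005.

[12] C. Arnal, V. Cabannes, and V. Perchet, "Mode estimation with partial feedback," arXiv:2402.13079, 2024.
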